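# The Size of Universal Model Sets in Disjunctive Datalog with Existential Quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datalog$^{\exists,\vee}$ extends Datalog with disjunction and existential quantifiers in rule heads. Its programs need not have a universal model, so queries are answered over universal model sets. We ask for the least cardinality $u(P)$ of a universal model set of a program $P$. We call $P$ *local* if it has such a set whose members are locally finite and have all their nulls connected to constants. For local programs, $u(P)$ is finite, $\aleph_0$ or $2^{\aleph_0}$. Our main result is that $u(P)$ is computable for local guarded programs with constants only in bodiless rules, given a bound on the degree of the models witnessing locality. Locality and the bound are automatic for such guarded programs if each existential head atom has exactly one universal variable. Without locality, the trichotomy is independent of ZFC: for a linear program with six rules, $u(P)$ is the dominating number $\mathfrak d$. For unrestricted programs, the existence of a universal model is $\Pi^1_2$-hard.

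**Keywords:** Datalog, Universal Models, Guardedness, Decidability

## 1 Introduction

Query answering over Datalog with existential quantifiers relies on universal models: every program has a model that maps homomorphically into all its other models. Disjunction destroys this property. In their study of Datalog$^{\exists,\vee}$, Alviano et al. (2012) therefore use *universal model sets*, that is, sets of models such that every model receives a homomorphism from some member. They obtain one from the instantiation of the program.

Sets obtained in this way are often infinite, sometimes by necessity and sometimes not. Consider the following programs, of which the left one is due to Alviano et al.

```
c(lion) ←                       p(a,b) ←
∃Y p(X,Y) ← c(X)                ∃Z p(Y,Y) v p(Y,Z) ← p(X,Y)
a(Y) ← p(X,Y)
c(X) v h(X) ← a(X)
```

Each program builds a chain that may stop at any point or continue forever. On the left, no chain maps into another one, so infinitely many models are needed. On the right, the infinite chain maps into every model, so one model suffices.

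In this paper we study the least cardinality $u(P)$ of a universal model set for $P$. It measures how many of the alternatives opened by disjunction are really needed. Writing $\mathfrak c$ for $2^{\aleph_0}$, we prove the following.

▶ For a *local* program (Definition 2), a smallest universal model set consists of its *irreducible* models, one per isomorphism class. Their number is finite, $\aleph_0$ or $\mathfrak c$ (Theorem 1).

▶ Suppose that $P$ is guarded, has constants only in bodiless rules, and is local with a given degree bound. Then $u(P)$ is computable (Theorem 2). In particular, one can decide whether one model, finitely many, or countably many suffice. The result covers a syntactic class of arbitrary arity that contains both programs above (Corollary 1).

▶ There is a linear program with six rules such that $u(P)=\mathfrak d$ (Theorem 3). Hence ZFC does not decide whether this program needs continuum many models.

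▶ Without guardedness, the question whether $u(P)=1$ is undecidable even for local programs, and it is $\Pi^1_2$-hard for arbitrary ones (Proposition 2 and Corollary 3).

We know of no earlier study of $u(P)$ for programs with infinite models. Universal model sets go back to Deutsch et al. (2008), who construct finite ones by a core chase. Bourhis et al. (2016) settled the complexity of query answering for the guarded disjunctive classes, and Gerlach (2026) formally verified that the disjunctive chase yields a universal model set. Hernich (2012) showed how to decide whether a guarded program without disjunction has a finite universal model.

The closest work concerns *materializability* (Lutz and Wolter 2017; Hernich et al. 2017), which asks whether, for every database, a single model gives all certain answers. Hernich et al. decide this property for some two-variable ontologies of depth one. They also show that, in the guarded fragment, it differs from the existence of universal models. We instead fix the database and determine the exact number of models needed.

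On the technical side, Niwiński (1991) proved that the cardinality of a regular language of infinite trees is computable; see also Bárány et al. (2009). Two obstacles separate our problem from his. Minimality under homomorphisms compares two different infinite models, so it is not evidently a regular property. Moreover, models must be counted up to isomorphism, and a single model can have continuum many tree encodings. Section 5 deals with both.

## 2 The Language and the Problem

In this section we recall the setting of Alviano et al. (2012) and define the quantity to be studied.

### 2.1 Preliminaries

Constants, nulls and variables come from disjoint countably infinite sets. An *instance* is a set of atoms over constants and nulls. A *homomorphism* $h:N\to M$ is a map on terms that fixes all constants and satisfies $h(N)\subseteq M$. We write $N\to M$ if one exists. Isomorphisms are homomorphisms with an inverse homomorphism.

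A *section* of $h:N\to M$ is a homomorphism $s:M\to N$ such that $h\circ s$ is the identity. A *retract* of $M$ is an instance $\rho(M)$, where $\rho:M\to M$ and $\rho\circ\rho=\rho$.

### 2.2 Programs and Semantics

A *rule* has the form
$$\exists \mathbf Y\ \ \mathbf a_1\vee\dots\vee\mathbf a_k\ \leftarrow\ \mathbf b_1,\dots,\mathbf b_m \qquad (k\ge1,\ m\ge 0),$$
where the atoms contain no nulls. The variables of the body are the $\forall$-variables, and the remaining ones, $\mathbf Y$, are the $\exists$-variables. A *program* is a finite set of rules. It is

- *guarded* if each nonempty body has an atom, the guard, containing all its variables;
- *linear* if each body has at most one atom;
- *plain* if constants occur only in rules with an empty body.

Thus, a database together with constant-free rules is plain. We denote by $C$ the set of constants of the program at hand, and by $w\geq 1$ a bound on its arities.

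An instance $M$ is a *model* of $P$ if every assignment $\sigma$ that maps a rule body into $M$ extends to one that maps some head atom of that rule into $M$. A retract of a model is a model, since the retraction can be applied to the witnessing head atom. A Boolean conjunctive query (BCQ) is true in $M$ if some assignment maps all its atoms into $M$.

A *chase step* takes a rule and an assignment that violate this condition in the current instance. It adds one head atom, with distinct fresh nulls for the $\exists$-variables. A *chase model* is a model obtained from $\emptyset$ by a finite or infinite sequence of chase steps. The following fact is standard.

**Lemma 1.** *For every model $M$ of $P$ there is a chase model $N$ with $N\to M$.*

*Proof.* Repair violations in a fair order, maintaining a homomorphism $h$ into $M$. If $\sigma$ violates a rule, then $h\circ\sigma$ maps its body into $M$, so $M$ satisfies one of its head atoms. Add that atom, and map its fresh nulls to the witnesses in $M$. ∎

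### 2.3 The Size Problem

**Definition 1.** A set $\mathcal M$ of models of $P$ is *universal* if for every model $M$ of $P$ there is $N\in\mathcal M$ with $N\to M$. We denote by $u(P)$ the least cardinality of a universal model set for $P$.

Every program has a model and all instances are countable, so $1\le u(P)\le\mathfrak c$.

## 3 Smallest Universal Model Sets for Local Programs

In this section we identify the models that no universal model set of a local program can do without. Guardedness is not assumed.

Constants have *depth* $0$ in an instance. A null has depth $n+1$ if it shares an atom with a term of depth $n$ and with no term of smaller depth. The *degree* of a term is the number of atoms containing it.

**Definition 2.** An instance over the predicates and constants of $P$ is *tame* if every null has a depth and every term has finite degree. The program $P$ is *local* if its tame models form a universal model set. It is *$d$-local*, for $d\geq 1$, if its tame models with all degrees at most $d$ do so.

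For tame $M$, let $M_{\le n}$ be the finite set of its atoms whose terms all have depth at most $n$. Homomorphisms do not increase depth. Hence, for tame $N$ and $M$, there are finitely many homomorphisms $N_{\le n}\to M$. This has two consequences.

- **(K)** Given nonempty sets $H_n$ of homomorphisms $N_{\le n}\to M$, closed under restriction, some homomorphism $N\to M$ has all its restrictions in these sets. This is König's lemma.
- **(A)** An injective endomorphism of a tame $M$ permutes each $M_{\le n}$, and so is an automorphism.

Infinite instances need not have cores (see Carral et al. 2018), but a compactness argument provides them for tame ones.

**Lemma 2.** *Every tame instance $M$ has a tame retract whose endomorphisms are all automorphisms.*

*Proof.* Let $T_n$ consist of $C$ and the nulls of depth at most $n$. Let $\mu_n$ be the least value of $|h(T_n)|$ over all endomorphisms $h$. Endomorphisms map $T_n$ into itself, so a composition attains $\mu_n$ whenever one of its factors does. Thus some endomorphism attains $\mu_0,\dots,\mu_n$, and a suitable power of it is also idempotent on $T_n$. By (K), there is an idempotent endomorphism $\rho$ attaining every $\mu_n$.

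The retract $\rho(M)$ is tame. If $g$ is an endomorphism of it, then $|g(\rho(T_n))|\ge\mu_n=|\rho(T_n)|$ for all $n$. Hence $g$ is injective, and (A) applies. ∎

Taking cores is not enough. In the right-hand program of the introduction, each chain ending in a loop is a subset-minimal model and a core, yet it is superfluous. What reveals this is that the homomorphism onto it from the infinite chain has no section.

**Definition 3.** A tame model $K$ of $P$ is *irreducible* if every homomorphism from a model of $P$ to $K$ has a section.

**Lemma 3.** *Let $K$ and $K'$ be irreducible, and let $N$ be a model with $N\to K$. Then $K$ is isomorphic to a retract of $N$. If also $N\to K'$, then $K\simeq K'$.*

*Proof.* If $s$ is a section of $h:N\to K$, then $s\circ h$ retracts $N$ onto $s(K)\simeq K$.

For the second claim, we have $K\to N\to K'$ and $K'\to N\to K$. Any endomorphism of an irreducible model has a section, which is injective and hence an automorphism by (A). So the endomorphism is itself an automorphism. Applying this to the two compositions gives $K\simeq K'$. ∎

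We can now describe $u(P)$ for local programs.

**Theorem 1.** *Let $P$ be local. Its irreducible models form a universal model set, and $u(P)$ is the number of their isomorphism classes. This number is finite, $\aleph_0$ or $\mathfrak c$.*

*Proof.* Let $\mathcal Q$ be the countable set of BCQs over the symbols of $P$, and let $Q(M)$ be the set of those true in $M$. Put
$$\mathcal U=\{S\subseteq\mathcal Q \mid Q(M)\subseteq S\text{ for some model }M\text{ of }P\}.$$
We have $S\in\mathcal U$ iff $P\cup\{\neg q\mid q\notin S\}$ is satisfiable with distinct constants. By first-order compactness, $\mathcal U$ is closed in the Cantor space $2^{\mathcal Q}$. It therefore contains the intersection of each of its nonempty chains, and by Zorn's lemma every member includes a minimal member.

Since $\mathcal U$ is upward closed, $S\in\mathcal U$ is minimal iff $S\setminus\{q\}\notin\mathcal U$ for all $q\in S$. So the minimal members form a $G_\delta$ set. Such a set is countable or has size $\mathfrak c$ (Kechris 1995).

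Let $S$ be minimal. By locality and Lemma 2, there is a tame model $K_S$ with $Q(K_S)=S$ whose endomorphisms are automorphisms. We claim that $K_S$ is irreducible. Given a model $N$ and $h:N\to K_S$, choose a tame model $N'\to N$. By minimality, $Q(N')=S$. Thus every finite subset of $K_S$ maps into $N'$, and (K) yields $g:K_S\to N'\to N$. Then $g\circ(h\circ g)^{-1}$ is a section of $h$.

For every tame model $M$, the set $Q(M)$ includes a minimal $S$, and $K_S\to M$ by (K). So the models $K_S$, which are pairwise non-isomorphic, form a universal set. By Lemma 3, every irreducible model is isomorphic to one of them, and no model maps into two of them. Hence no universal set is smaller. ∎

**Example 1.** The programs of the introduction have $u(P)=\aleph_0$ and $u(P)=1$. Add `∃Y p(X,Y) ← h(X)` to the left one. The irreducible models are now the infinite chains in which each null satisfies exactly one of `c` and `h`, so $u(P)=\mathfrak c$.

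## 4 Tree Codes for Guarded Programs

We next give a syntactic condition for locality, and show how to represent irreducible models by trees.

**Definition 4.** A plain guarded program is *tree-shaped* if each head atom containing an $\exists$-variable contains exactly one $\forall$-variable.

**Proposition 1.** *A tree-shaped program with $k$ head atoms and $p$ predicates is $d$-local for $d=(k+1)\,p\,w^w$.*

*Proof.* By Lemma 1, it suffices to consider a chase model. Each fresh null shares an atom with an older term, so it has a depth.

Call an atom *generating* if it introduces nulls or comes from a bodiless rule. An existential head atom is added at most once for each value of its $\forall$-variable, since the rule is satisfied for that value afterwards. Hence a term occurs in at most $k+1$ generating atoms. Any other atom takes its terms from a guard, and so, by induction, from a single generating atom. The bound follows. ∎

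The graph $G(M)$ has as vertices the nulls of $M$ and one vertex $*$ representing all constants. Two vertices are adjacent if they occur in a common atom. We call $M$ *acyclic* if $G(M)$ is chordal and every nonempty finite clique of nulls lies within one atom.

From here to the end of Section 5, $P$ is plain, guarded and $d$-local. An instance is *admissible* if it is tame and acyclic and has all degrees at most $d$.

**Lemma 4.** *Every irreducible model of $P$ is admissible.*

*Proof.* The degree bound follows from Lemma 3. By Lemmas 1 and 3, it remains to show that retracts of chase models are acyclic.

Order the vertices of a chase model by time of creation, with $*$ first and ties broken arbitrarily. Consider an atom that contains a null $x$ and is added after $x$ was introduced. Since $P$ is plain and guarded, its non-fresh terms lie in a guard, which also contains $x$. By induction, all earlier neighbors of $x$ lie in the atom that introduced $x$. So the last vertex of a cycle of length at least four yields a chord, and a clique of nulls lies in the atom that introduced its last member.

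Applying a retraction to the atoms that witness edges and cliques shows that the graph of a retract is an induced subgraph, and that its cliques of nulls lie within its atoms. ∎

We decompose an admissible $M$ by depth, following the idea of Muller and Schupp (1985). For $n\ge1$, a *cone of level $n$* is a connected component of the subgraph induced by the nulls of depth at least $n$. Its *top* is the nonempty set of its nulls of depth $n$. We add a root of level $0$ whose top is $C$. The cones then form a tree under inclusion.

In an atom of maximal depth $n\ge1$, the nulls of depth $n$ lie in the top of one cone, and the other terms lie in the top of its parent. We *assign* the atom to that cone. Atoms without nulls are assigned to the root.

**Lemma 5.** *Each top has at most $b=(|C|+w)dw$ elements, and each node has at most $bdw$ children.*

*Proof.* Let $D$ be a cone of level $n\ge2$, and suppose that two of its neighbors $x,y$ of depth $n-1$ are non-adjacent. Take a shortest path from $x$ to $y$ with interior in $D$, and a shortest one with interior of depth at most $n-2$. No edge joins the two interiors, so the paths form a chordless cycle of length at least four, a contradiction.

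Hence these neighbors form a clique, and there are at most $w$ of them. For $n=1$, there are at most $|C|$ neighboring constants. Each null in the top of $D$ shares an atom with one of these terms, which gives the first bound. Each child of a node contains a null sharing an atom with a term in the top of that node, which gives the second. ∎

A *code* of $M$ is obtained from this tree by ordering siblings and numbering the nulls in each top. Each node is labeled with the size of its top and its assigned atoms. These atoms are written using constants and the numbers of the node and of its parent. Codes are thus trees of bounded branching over a finite alphabet. A code $t$ determines an instance $M(t)\simeq M$, whose nulls are pairs of a node and a number.

We use the theorems of Rabin (1969) in the following form (Thomas 1997). A set of such trees is definable in monadic second-order logic (MSO) iff it is accepted by a nondeterministic parity automaton, and both translations are effective. Such sets are called *regular*, and their emptiness is decidable. From a nonempty regular set one can compute a *regular tree* in it, that is, a tree with finitely many distinct subtrees. Finiteness of a set of nodes is expressible in MSO.

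The codes of admissible models of $P$ form an effectively regular set. Indeed, a set of nulls is a $b$-tuple of sets of nodes, so MSO can state that:

1. the labels are well formed, and each atom listed at a non-root node contains a null of that node;
2. each null shares an atom with a term of the parent node;
3. the nulls of each proper subtree form a nonempty connected set;
4. $M(t)$ is acyclic, has all degrees at most $d$, and satisfies $P$.

Conditions 1–3 ensure that the non-root nodes are exactly the cones of $M(t)$.

## 5 Decidability Results

We now show that irreducibility is a regular property of codes, and then count isomorphism classes.

### 5.1 Recognizing Irreducible Models

Fix an admissible model $K$. We first certify the absence of a section by conditions that can be checked one atom at a time. The certificate adapts the evaluation of acyclic queries due to Yannakakis (1981), with $K$ in the role of the query.

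Let $N$ be an instance and $h:N\to K$. A *lift* of a set $S$ of nulls of $K$ is a map $s$ from $S$ to the nulls of $N$ such that $h(s(x))=x$. It is *sound* if it sends into $N$ every atom of $K$ whose nulls all belong to $S$.

**Definition 5.** A *scheme* is a finite set $F$ of nulls of $K$, together with sets $E(x)\subseteq F\setminus\{x\}$ for $x\in F$, such that:

- each $B(x)=E(x)\cup\{x\}$ is a clique;
- the relation "$x\in E(y)$" has no cycle;
- at most one $x$ has $E(x)=\emptyset$.

A *marking* of $h$ for this scheme is a set of pairs $(x,s)$, with $x\in F$ and $s$ a lift of $E(x)$, that satisfies two conditions.

- **(M1)** Some null-free atom of $K$ is missing from $N$, or some pair $(x,\emptyset)$ is marked.
- **(M2)** Suppose that $(x,s)$ is marked, and that $s'\supseteq s$ is a sound lift of $B(x)$ whose image lies within one atom of $N$. Then $(y,s'|_{E(y)})$ is marked for some $y$ with $x\in E(y)\subseteq B(x)$.

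**Lemma 6.** *$K$ fails to be irreducible iff some homomorphism from a model of $P$ to $K$ has a marking for some scheme.*

*Proof.* ($\Leftarrow$) Suppose that a homomorphism $h:N\to K$ has both a marking and a section $s$. Then $N$ contains all null-free atoms of $K$, so some $(x_0,\emptyset)$ is marked. Each $B(x)$ lies within an atom of $K$, so $s|_{B(x)}$ is a sound lift whose image lies within an atom of $N$. By (M2), there is an infinite sequence $x_0,x_1,\dots$ with $(x_i,s|_{E(x_i)})$ marked and $x_i\in E(x_{i+1})$. This is impossible in a scheme.

($\Rightarrow$) Let $N$ be a model and let $h:N\to K$ have no section. For any $g:N'\to N$, the map $h\circ g$ has no section either. So we may assume that $N$ is tame. If $N$ misses a null-free atom of $K$, take the empty scheme and marking. Otherwise, by (K), some finite set $F'$ of nulls of $K$ has no sound lift.

The vertices of a finite chordal graph can be ordered so that the earlier neighbors of each vertex form a clique (Fulkerson and Gross 1965). Order $F'$ in this way, and let $E(x)$ be the set of earlier neighbors of $x$ in $F'$. If $E(y)\neq\emptyset$, call its last element $x$ the *parent* of $y$. Then $x\in E(y)\subseteq B(x)$. Let $T(x)$ consist of $x$ and its descendants in the resulting forest. By induction, $B(y)\subseteq E(x)\cup T(x)$ for all $y\in T(x)$.

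Mark $(x,s)$ iff $s$ has no extension to a lift of $E(x)\cup T(x)$ that is sound on every $B(y)$ with $y\in T(x)$. To check (M2), let $s'\supseteq s$ be a sound lift of $B(x)$, and suppose that $(y,s'|_{E(y)})$ is unmarked for every child $y$ of $x$. The sets $T(y)$ are disjoint from each other and from $B(x)$. So the corresponding extensions combine with $s'$, and $(x,s)$ is unmarked.

Finally, suppose that no root of the forest is marked. Combining their extensions gives a lift of $F'$ that is sound on each $B(y)$. An atom whose nulls form a nonempty subset of $F'$ has them all in $B(y)$, where $y$ is the last of them. So this lift is sound, a contradiction. Hence some root $x_0$ is marked, and we restrict the scheme and the marking to $F=T(x_0)$. ∎

Like the rules of $P$, condition (M2) is guarded. We can therefore eliminate the quantifier over $N$ by the mosaic method (Andréka et al. 1998).

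**Lemma 7.** *The codes of irreducible models of $P$ form a regular set, computable from $P$ and $d$.*

*Proof.* Fix an admissible model $K=M(t)$ and a scheme. A *marked instance* is an instance with a homomorphism to $K$ and a marking of that homomorphism. Its *restriction* to a set $Z$ of nulls consists of the atoms whose nulls are all in $Z$, the homomorphism on $Z$, and the marked pairs whose lifts have image in $Z$. A *mosaic* is a marked instance whose nulls, if any, all occur in one of its atoms.

Call a set $\mathcal S$ of mosaics, closed under renaming of nulls, *saturated* if the following holds. Whenever $\sigma$ maps a rule body into some $m\in\mathcal S$, there is $m'\in\mathcal S$ such that

1. $m$ and $m'$ have the same restriction to their common nulls, and
2. some extension of $\sigma$ maps a head atom of the rule into $m'$.

We claim that a marked model of $P$ exists iff a nonempty saturated set exists.

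($\Rightarrow$) Restrict the marked model to $\emptyset$ and to the set of nulls of each of its atoms. These restrictions inherit (M1) and (M2), and their renamings form a saturated set.

($\Leftarrow$) Build a tree of mosaics, starting from any member of $\mathcal S$. To each mosaic $m$, attach a child $m'$ as above for every rule and every $\sigma$, renaming the nulls of $m'$ outside $m$ to fresh ones. Let $N$ be the union, with the union of the homomorphisms and of the markings.

The mosaics containing a given null form a connected subtree. By condition 1, an atom or marked pair is thus passed to every mosaic that contains all its nulls. So the restriction of $N$ to the nulls of a mosaic is exactly that mosaic. This gives (M1). The premise of (M2) lies within one atom, hence within one mosaic, so (M2) holds too. Likewise, a match of a rule body lies in a mosaic containing its guard, or in any mosaic if the body is empty. A child of that mosaic satisfies the head, so $N$ is a model. This proves the claim.

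It remains to express these conditions in MSO over $t$. A scheme is a finite set of nulls, each labeled by a subset of its boundedly many neighbors. Its defining conditions are in MSO.

A mosaic with nulls has at most $w$ of them, and they are mapped into one atom of $K$, assigned to some node $v$. In each of its marked pairs $(x,s)$, either $x$ is the unique element with $E(x)=\emptyset$, or $x$ is adjacent to a null of that atom. Up to renaming, the mosaic is therefore specified by $v$ and one of a computable finite list of descriptions, which refer to nodes within distance two of $v$. Mosaics without nulls are specified at the root.

A set of mosaics closed under renaming is thus given by a tuple of sets of nodes. Being a mosaic and being saturated are first-order conditions on $t$, the scheme and this tuple. By Lemma 6, $K$ is irreducible iff no scheme admits a nonempty saturated set, and this is an MSO sentence. ∎

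### 5.2 Counting up to Isomorphism

The *shape* of a non-root node $v$ of a code consists of the atoms assigned to its proper descendants, together with the top of $v$ as a distinguished set. It is taken up to renaming of nulls. The *$r$-shape* uses only the descendants at most $r$ levels below $v$. Since cones are defined by distance and connectivity, the following facts hold.

- **(S1)** The shape of $v$ depends only on the subtree at $v$, and it determines the shapes of the descendants of $v$. By König's lemma, two shapes are equal iff all their $r$-shapes are equal.
- **(S2)** If $M(t)\simeq M(t')$, then $t$ and $t'$ have the same multiset of shapes, and of $r$-shapes, on each level.
- **(S3)** Given a regular tree $t^*$ that is a code or a proper subtree of one, we can express in MSO that $M(t)\simeq M(t^*)$, respectively that a node has the shape of $t^*$.

For (S3), an isomorphism is described by labeling each node with the subtree of $t^*$ at its image, the sibling position of its image, and a bijection between the two tops. There are finitely many labels, and correctness is a condition on each node and its children.

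The next lemma adapts the pumping argument of Niwiński (1991). The additional step is to pump contexts of equal height, so that (S2) separates the results.

**Lemma 8.** *For a regular set $L$ of codes, the number of isomorphism classes of instances $M(t)$ with $t\in L$ is finite, $\aleph_0$ or $\mathfrak c$, and is computable. If it is finite, regular codes representing all classes are computable.*

*Proof.* Take a parity automaton for $L$, in which a branch is accepting if the greatest priority seen infinitely often is even. Call a state $q$ *useful* if it occurs at a non-root node of an accepting run.

For useful $q$, let $R_q$ be the set of trees that have an accepting run from $q$ with an infinite branch on which $q$ occurs infinitely often and no greater priority occurs at all. This set is effectively regular, and its members are proper subtrees of members of $L$. For each nonempty $R_q$, compute a regular tree $t_q\in R_q$. By (S3), we can decide which of the following cases holds.

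*Case 1: some $R_q$ contains trees $t_0,t_1$ of different shapes.* Their $r$-shapes differ for some $r$. Cut $t_i$ at an occurrence of $q$ on its distinguished branch, at a depth $\ell_i>r$. This gives a context $c_i$, that is, a tree with one hole. The contexts $e_0=c_0^{\ell_1}$ and $e_1=c_1^{\ell_0}$ both have their hole at depth $\ell=\ell_0\ell_1$.

Since $q$ is useful, we can also cut an accepting run at an occurrence of $q$ at some level $k\ge1$, obtaining a context $c$. For $\alpha\in\{0,1\}^\omega$, put
$$t_\alpha=c\,e_{\alpha(0)}\,e_{\alpha(1)}\cdots .$$
The partial runs combine to an accepting run. Indeed, the branch through all the holes has the even priority of $q$ as its greatest recurring priority, and every other branch ends inside a piece of an accepting run. So $t_\alpha\in L$.

Suppose that $\alpha$ and $\beta$ first differ at $i$. On level $k+i\ell$, the trees $t_\alpha$ and $t_\beta$ have identical subtrees at all nodes but one. At that node, their $r$-shapes are those of $t_0$ and $t_1$. By (S2), $M(t_\alpha)\not\simeq M(t_\beta)$. Hence there are $\mathfrak c$ classes.

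*Case 2: all trees in each nonempty $R_q$ have the shape of $t_q$.* Let $\Sigma$ be the finite set of shapes of subtrees of the trees $t_q$. Consider an accepting run on some $t\in L$. On any infinite branch, pick a recurring state $q$ of greatest priority. At a late enough occurrence of $q$, the subtree belongs to $R_q$. By (S1), all nodes of this subtree have shapes in $\Sigma$. By König's lemma, only finitely many nodes of $t$ lie outside all such subtrees.

Let the *rank* of $t$ be the least $n\ge1$ such that all nodes of level at least $n$ have shapes in $\Sigma$. It is finite, and by (S2) it is an isomorphism invariant. If $t$ has rank $n$, then $M(t)$ arises from $M(t)_{\le n}$ by attaching a member of $\Sigma$ to each top of level $n$. So each rank contributes finitely many classes. The number of classes is therefore finite if the ranks are bounded, and $\aleph_0$ otherwise.

The ranks are bounded iff only finitely many tree positions carry a shape outside $\Sigma$ in some member of $L$. By (S3), this is an MSO sentence over the full tree, so it is decidable. If it holds, repeatedly compute a regular member of $L$ and remove its isomorphism class using (S3), until $L$ is empty. ∎

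The main result now follows.

**Theorem 2.** *There is an algorithm that, given $d$ and a plain, guarded, $d$-local program $P$, outputs $u(P)\in\{1,2,\dots,\aleph_0,\mathfrak c\}$. If $u(P)$ is finite, it also outputs regular codes for the members of a smallest universal model set.*

*Proof.* By Lemma 4, every irreducible model has a code. Apply Lemma 8 to the set given by Lemma 7, and conclude by Theorem 1. ∎

By Proposition 1, no bound has to be supplied for tree-shaped programs.

**Corollary 1.** *For tree-shaped programs, $u(P)$ is computable from $P$.*

## 6 Analysis of the Restrictions

In this section we drop first locality and then guardedness.

### 6.1 Linear Programs

The *dominating number* $\mathfrak d$ is the least size of a family of functions $\mathbb N\to\mathbb N$ such that every function is pointwise below some member. The usual definition by eventual domination gives the same cardinal. ZFC proves $\aleph_1\le\mathfrak d\le\mathfrak c$. If ZFC is consistent, then so are both $\mathfrak d=\mathfrak c$ and $\mathfrak d<\mathfrak c$ (Blass 2010).

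Let $P_{\mathfrak d}$ be the following plain linear program. Only rule r3 prevents it from being tree-shaped.

```
r1: hub(c) ←                          r4: entry(X,Z) ← back(X,Y,Z)
r2: ∃Y entry(X,Y) ← hub(X)            r5: next(Z,Y) ← back(X,Y,Z)
r3: ∃Z back(X,Y,Z) ← entry(X,Y)       r6: ∃Z hub(Y) v next(Y,Z) ← next(X,Y)
```

Intuitively, each hub starts a path that may reach a new hub. Rules r3–r5 prolong this path backwards, so a hub that offers a path of length $m$ also offers all longer finite paths.

**Theorem 3.** $u(P_{\mathfrak d})=\mathfrak d$.

*Proof.* For $m\in\mathbb N$, an *$m$-block* on a term $x$ has fresh nulls $y_0,y_1,\dots$ and the atoms
$$\mathtt{hub}(x),\qquad \mathtt{next}(y_{i+1},y_i)\ \ (i\ge0),\qquad \mathtt{entry}(x,y_i),\ \mathtt{back}(x,y_i,y_{i+1})\ \ (i\ge m).$$
Its *end* is $y_0$. An *$\infty$-block* on $x$ has nulls $y_i$ for $i\in\mathbb Z$. It contains $\mathtt{hub}(x)$, the `next` atoms for all $i$, and the `entry` and `back` atoms for $i\ge0$.

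For $f:\mathbb N\to\mathbb N$, let $M_f$ consist of an $f(n)$-block on $x_n$ for each $n$, where $x_0=\mathtt c$ and $x_{n+1}$ is the end of the block on $x_n$. For a finite sequence $\tau$ of length $k$, define $M_\tau$ likewise, with $k$ blocks followed by an $\infty$-block on $x_k$. By inspection of the rules, all these instances are models.

*They form a universal set.* Let $M$ be a model and $\mathtt{hub}(z)\in M$. Rules r2–r5 give terms $z_0,z_1,\dots$ such that $M$ contains $\mathtt{entry}(z,z_i)$, $\mathtt{back}(z,z_i,z_{i+1})$ and $\mathtt{next}(z_{i+1},z_i)$ for all $i\geq 0$. Rule r6 continues the `next`-walk through $z_0,z_{-1},\dots$, either forever or until $\mathtt{hub}(z_{-m})\in M$ for some $m\geq 0$.

In the first case, $y_i\mapsto z_i$ maps an $\infty$-block into $M$. In the second, $y_i\mapsto z_{i-m}$ maps an $m$-block into $M$ and sends its end to a hub. Starting from $z=\mathtt c$ and iterating, we obtain $M_\tau\to M$ or $M_f\to M$.

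*No $M_\tau$ maps into any $M_f$.* The former contains an infinite forward `next`-walk and the latter does not.

*We have $M_g\to M_f$ iff $g\ge f$ pointwise.* If $g\ge f$, then $M_g\subseteq M_f$ under the evident naming of nulls. Conversely, let $h:M_g\to M_f$, and assume inductively that $h(x_n)=x_n$. In block $n$, the map $h$ sends $y_{g(n)}$ to an entry of $x_n$, that is, to some $y_i$ with $i\ge f(n)$. From $y_{g(n)}$, a hub is reached in $g(n)$ `next`-steps. In $M_f$, the only `next`-walk from $y_i$ to a hub has length $i$ and ends at $x_{n+1}$. Hence $g(n)=i\ge f(n)$ and $h(x_{n+1})=x_{n+1}$.

It follows that the countably many $M_\tau$, together with the $M_g$ for $g$ in a dominating family, form a universal set. So $u(P_{\mathfrak d})\le\mathfrak d$. Conversely, in any universal set we can replace each member by some $M_\tau$ or $M_g$ mapping into it. The resulting functions $g$ must dominate every $f$, so $u(P_{\mathfrak d})\ge\mathfrak d$. ∎

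**Corollary 2.** *If ZFC is consistent, it neither proves nor refutes that $u(P)$ is finite, $\aleph_0$ or $\mathfrak c$ for every linear program $P$.*

*Proof.* The statement holds under the continuum hypothesis and fails when $\mathfrak d<\mathfrak c$. ∎

Note that, by shifting indices, every finite part of the $\infty$-block on `c` maps into every block on `c`. So this single model answers all BCQs over $P_{\mathfrak d}$ correctly, although every universal model set is uncountable.

### 6.2 Unguarded Programs

Theorem 1 does not need guardedness, but Theorem 2 does.

**Proposition 2.** *Given $d$ and a plain $d$-local program $P$, it is undecidable whether $u(P)=1$.*

*Proof.* The following rules have the grid $\mathbb N\times\mathbb N$ as a universal model.

```
row(c) ←                          cell(X) ← row(X)
∃Y right(X,Y) ← row(X)            ∃Y up(X,Y) ← cell(X)
row(Y) ← row(X), right(X,Y)       cell(Y) ← up(X,Y)
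right(U,V) ← right(X,Y), up(X,U), up(Y,V)
```

Add the usual Datalog rules with unary heads that write on the grid the run of a given deterministic Turing machine on the empty input. Add also `yes v no ← halt(X)`. If the machine does not halt, the labeled grid is a universal model. Otherwise, its two extensions by `yes` and by `no` form a universal set, and no model maps into both. In either case, degrees are at most four plus the number of unary predicates. ∎

When both restrictions are dropped, the problem is much harder.

**Theorem 4.** *From an index of a $\Pi^1_1$ set $A\subseteq\{0,1\}^\omega$, one can compute a program $P$ with $u(P)=|A|+1$.*

*Proof.* By Kleene's normal form, there are trees $T_\alpha$ of finite number sequences such that $\alpha\in A$ iff $T_\alpha$ has no infinite branch. Moreover, membership of $\tau$ in $T_\alpha$ is computable from $\tau$ and the first $|\tau|$ bits of $\alpha$. Identify finite sequences with numbers.

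Every recursively enumerable relation on $\mathbb N$ is effectively definable in the least model of a finite Horn program over $0$ and successor (Šebelík and Štěpánek 1982). If $\alpha$ is supplied by predicates `bit0` and `bit1`, a recursion on $n$ computes its prefix of length $n$. We thus obtain a Horn program $H$ that defines the parent–child relation `edge` of $T_\alpha$.

In $H$, replace each successor term by a new variable and a body atom with predicate `succ`. Add `nat(0)` to every body, and `nat(X)` for every variable `X` of the rule. Let $P$ consist of the resulting rules and the following ones.

```
∃Y succ(X,Y) ← nat(X)             ∃X,Y edge(X,Y) v nat(0) ←
nat(Y) ← succ(X,Y)                ∃Z edge(Y,Z) v nat(0) ← edge(X,Y)
bit0(X) v bit1(X) ← nat(X)
```

Let $M_\alpha$ be the least model of $H$ on input $\alpha$, with `nat` and `succ` added and the positive numbers read as nulls. Let $R$ be an infinite forward `edge`-path of nulls. All these are models of $P$.

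A model without `nat(0)` receives a homomorphism from $R$. In a model with `nat(0)`, choose an infinite `succ`-walk from $0$ and a true bit at each position. By induction on derivations, this defines a homomorphism from some $M_\alpha$. Moreover, $R\to M_\alpha$ iff $\alpha\notin A$. Hence $\{R\}\cup\{M_\alpha\mid\alpha\in A\}$ is universal.

No $M_\alpha$ maps into $R$. A homomorphism $M_\beta\to M_\alpha$ fixes all numbers, which forces $\beta=\alpha$. So no member of this universal set maps into another one. It follows that no model maps into two members, and the set has least cardinality. ∎

**Corollary 3.** *The existence of a universal model for a given program is $\Pi^1_2$-hard. If ZFC is consistent, there is a program for which ZFC does not decide the existence of a countable universal model set.*

*Proof.* Emptiness of $\Pi^1_1$ sets of reals is $\Pi^1_2$-complete, which gives the first claim. For the second, let $A$ be the largest $\Pi^1_1$ set without a perfect subset. Its cardinality is $|\omega_1^L|$ (see Kechris 1975). This is uncountable in $L$, and countable after collapsing $\omega_1^L$. ∎

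### 6.3 Discussion

Table 1 collects the results.

| Programs | Values of $u(P)$ | Determining $u(P)$ |
|---|---|---|
| Tree-shaped | finite, $\aleph_0$, $\mathfrak c$ | computable |
| Plain, guarded, $d$-local | finite, $\aleph_0$, $\mathfrak c$ | computable, given $d$ |
| Local | finite, $\aleph_0$, $\mathfrak c$ | $u(P)=1$ is undecidable |
| Linear, guarded | also $\mathfrak d$ | not settled here |
| Arbitrary | also $\mathfrak d$ and $\lvert\omega_1^L\rvert$ | $u(P)=1$ is $\Pi^1_2$-hard |

*Table 1. Smallest universal model sets. The values in the last two rows are not claimed to be exhaustive.*

The two restrictions play different roles. Locality ensures that every model receives a homomorphism from an irreducible one, so $u(P)$ counts isomorphism classes. Guardedness makes these classes recognizable by an automaton. In $P_{\mathfrak d}$, by contrast, every $M_f$ can be replaced by a strictly more general model, and $u(P)$ becomes the cofinality of an order.

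Several questions remain. We do not know whether $u(P)=1$ is decidable for all guarded programs, nor whether $\mathfrak d$ is the only additional value that they can produce. We have also not determined the exact complexity of the problem solved in Theorem 2.
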